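\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Colliding control points]{Colliding control points: nonexistence of minimizers in subset training of FineMorphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counterexamples are presented to the existence of solutions for subset training of the FineMorphs regression model. They concern the affine--diffeomorphic--affine sequence in continuous time, with squared loss, ridge penalties, and the Mat\'ern kernel of order $7/2$. With zero padding of the predictors, a minimizer exists for every dataset if and only if the subset has one point, the subset is the whole dataset, or the predictor is one-dimensional. Existence does not hold for generic data either. When the subset, the dimensions of the model (including that of the response), and the sample are large enough, there is no minimizer on a nonempty open set of datasets, with predictors and responses perturbed jointly. A subset of $969$ points suffices. The construction uses the finite smoothness of the kernel and a rigidity property of third-order finite-difference formulas.
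\end{abstract}

\maketitle

\section{Introduction}

We present examples that mark the limits of the existence theory for FineMorphs, the regression model of \citet{LY}. This model extends diffeomorphic learning \citep{Y20} by alternating affine maps with flows of kernel vector fields. For large datasets, the fields are built from a subset of the training points, which we call control points.

Recall that a flow cannot merge two points. When control points start at fixed distinct positions, the space of admissible fields therefore varies continuously, and optimal deformations exist (see \citet{YGT} for a review, and \citet{CM} for a recent use of control points in learning). \citet[Section 8 and Appendix A]{LY} state that minimizers also exist for subset training. They deduce this from a theorem whose hypothesis (HS2) asks for continuity of the projection onto the admissible fields, and they check that hypothesis at configurations of distinct points. A trained affine map, however, can merge points. We show that a minimizing sequence may be forced to do so in the limit. Their theorem for unconstrained fields is unaffected.

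Unattained infima are familiar in nonlinear approximation \citep{GP}. They occur on open sets of targets for real tensors \citep{dSL} and for unpenalized sigmoidal networks \citep{LMQ}. The closest results concern sums of kernel translates with free centers. \citet{Zu} gives a target for which two Gaussian centers collide, and \citet{Fe} obtains open sets of targets without a minimizer for sufficiently smooth kernels on the line. In shape analysis, the limiting fields are the higher-order momenta of \citet{SNDP}.

These examples do not transfer to FineMorphs, where the centers are themselves observations. Two free centers can be exchanged without changing the objective. Two control points with different responses cannot, and separating them typically changes the loss at first order. A collision that survives every small perturbation of the data needs a mechanism that resists such first-order gains.

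In this paper, we provide three results for the baseline sequence of \citet{LY}, which has one diffeomorphism between two affine maps, with their kernel and their continuous-time objective. First, we determine all subset sizes and dimensions for which every dataset has a minimizer. Existence already fails with three observations and two control points. Second, for large subsets, samples and dimensions, we construct an open set of datasets without a minimizer. Both predictors and responses vary in this set, so random dummy coordinates do not restore existence almost surely. Third, whenever there is no minimizer, we show that control points collide and controls diverge along every minimizing sequence.

The second result is the main one. A cluster of control points of diameter $\eps$ imitates third derivatives through finite-difference formulas. The nonsmooth term of the Mat\'ern kernel changes the energy of these formulas by an amount of order $\eps$. We find a family of derivatives that only finitely many cluster shapes can imitate, and for which this change is positive for each shape. Shrinking the cluster then always lowers the objective, while complete collapse destroys the derivatives. The argument draws on the least interpolation spaces of \citet{dBR} and on the role of the first odd power in flat limits of kernels \citep{SRFH,BU}.

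\section*{Notation}

The training dataset is $(x_1,y_1,\dots,x_N,y_N)$, and the subset consists of its first $N_S$ points. We regard $\R^j$ as the span of the first $j$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_j$ of any larger Euclidean space. The Euclidean and Frobenius norms are denoted $\|\cdot\|$. Derivatives are denoted $D^j$, or $\partial^\nu$ for a multi-index $\nu$. The spaces $C^j$ and $C^{j,\alpha}$ carry their usual supremum and H\"older norms. Constants $C$ may change from line to line.

\section{Model}

We consider the sequence ADA, whose predictor is
\[
f=A_1\circ\phi_1\circ A_0,\qquad A_0:\R^{d_0}\to\R^{d},\qquad A_1:\R^d\to\R^{d_Y},
\]
where $A_i(x)=M_ix+b_i$. Here $d_0=d_X+s$, and the last $s\ge0$ coordinates of each $x_k$ are dummy coordinates. These are zero in the model of \citet{LY} and small Gaussian variables in its implementation. Dummy output coordinates play no role, since the corresponding rows of $A_1$ can be set to zero.

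Let $V$ be the reproducing kernel Hilbert space of vector fields on $\R^d$ with kernel $K(x-z)\mathrm I_d$, where
\[
K(x)=\Big(1+u+\frac25u^2+\frac1{15}u^3\Big)e^{-u},\qquad u=\frac{\|x\|}h,\quad h>0.
\]
We write $K_z=K(\cdot-z)$ and use the following standard properties.
\begin{enumerate}[label=(K\arabic*),wide]
\item The space $V$ is $H^{(d+7)/2}(\R^d,\R^d)$ with an equivalent norm \citep[Chapter 10]{We}. It thus contains the smooth compactly supported fields and embeds in $C^{3,1/2}$, and $z\mapsto K_za$ is $C^1$ with values in $V$. A continuous linear form on $V$ supported at a point is a combination of derivatives of order at most three at that point.
\item The function $K$ belongs to $C^{6,1}$, is smooth away from $0$, and decays at infinity with its derivatives. Expanding the exponential gives
\begin{equation}\label{eq:split}
K(x)=K^{\rm e}(x)+\|x\|^7K^{\rm o}(x),\qquad \gamma:=K^{\rm o}(0)=\frac1{1575\,h^7}>0,
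\end{equation}
where $K^{\rm e}$ and $K^{\rm o}$ are entire functions of $\|x\|^2$.
\end{enumerate}

For $v\in\mathcal H=L^2([0,1],V)$, the flow $\phi_t$ solves $\partial_t\phi_t=v(t)\circ\phi_t$ with $\phi_0=\mathrm{id}$. We use three facts about flows \citep[Chapter 8]{Y10}. Weak convergence in $\mathcal H$ implies locally uniform convergence of each $\phi_t$. The map $(v,x)\mapsto\phi_1(x)$ is differentiable, with derivative given by the linearized equation. Finally, for $j\geq1$,
\begin{equation}\label{eq:flow}
\|\phi_{t'}\circ\phi_t^{-1}-\mathrm{id}\|_{C^j}\le C\int_0^1\|v(\tau)\|_{C^j}\,d\tau
\end{equation}
whenever the integral is at most $1$.

\section{Objective Function}

The states are $z_k(t)=\phi_t(A_0(x_k))$, and those with $k\le N_S$ are the control points. Let $P_t$ be the orthogonal projection of $V$ onto
\[
W_t=\Big\{\sum_{l=1}^{N_S}K_{z_l(t)}a_l:\ a_1,\dots,a_{N_S}\in\R^d\Big\}.
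\]
A triple $(A_0,v,A_1)$ is \emph{admissible} if $v(t)\in W_t$ for almost all $t$. The coefficients $a_l(t)$ of $v(t)$ are the controls. Given $\lambda,\sigma>0$, subset training minimizes
\begin{equation}\label{eq:G}
G=\|v\|_{\mathcal H}^2+\lambda\big(\|M_0\|^2+\|M_1\|^2\big)+\frac1{\sigma^2}\sum_{k=1}^N\|y_k-A_1(z_k(1))\|^2
\end{equation}
over admissible triples. The problem is invariant under rigid motions of $\R^d$. Throughout, $\lambda$, $\sigma$ and $h$ are arbitrary and fixed.

\section{Existence and Nonexistence}

\begin{theorem}\label{thm:all}
Let $d_X,d,d_Y\ge1$ and $1\le N_S\le N$, and let the dummy coordinates be zero. Then \eqref{eq:G} has an admissible minimizer for every dataset of size $N$ if and only if
\[
N_S=1,\qquad N_S=N,\qquad\text{or}\qquad d_X=1.
\]
In every other case, there is a dataset with distinct predictors and no minimizer.
\end{theorem}

Existence is proved in Appendix \ref{app:exist} and nonexistence in Appendix \ref{app:two}. The example there uses two symmetric observations with equal responses. The next result shows that discarding exceptional datasets does not repair the existence statement.

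\begin{theorem}\label{thm:open}
There is an integer $n\le969$ with the following property. Assume that
\[
N_S\ge n,\qquad d\ge d_Y\ge n,\qquad d_X\ge d_Y+n-1,\qquad N\ge 2N_S+d_Y+\binom{d+4}4 .
\]
Then, for every $s\ge0$, there is an open set of datasets in $(\R^{d_X+s}\times\R^{d_Y})^N$ on which \eqref{eq:G} has no admissible minimizer. This set contains a dataset whose dummy coordinates are all zero.
\end{theorem}

The proof is in Appendix \ref{app:open}. The choice $d=d_X+s$ of \citet{LY} is allowed. Under these assumptions, suppose that the training pairs are drawn independently from an everywhere positive density and padded with zeros or with independent Gaussian variables. Then there is no minimizer with positive probability.

\begin{proposition}\label{prop:blow}
Suppose that \eqref{eq:G} has no admissible minimizer. Along every minimizing sequence,
\[
\sum_{l=1}^{N_S}\int_0^1\|a_l(t)\|^2dt\to\infty
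\qquad\text{and}\qquad
\min_{\substack{l,l'\le N_S\\ x_l\ne x_{l'}}}\|z_l(0)-z_{l'}(0)\|\to0 .
\]
\end{proposition}

This is proved in Appendix \ref{app:exist}. The next two sections describe the ingredients of the counterexamples.

\section{Small Deformations}\label{sec:small}

For $\alpha>0$, replace $(x_k,y_k)$ by $(x_k/\alpha,\alpha y_k)$, $M_0$ by $\alpha M_0$, and $A_1$ by $\alpha A_1$. The states do not change. With $\delta=\alpha^2/\sigma^2$ and $\mu=\lambda\sigma^2$, the objective becomes
\[
G_\delta=\|v\|_{\mathcal H}^2+\delta F,\qquad F=\mu\|M_0\|^2+\mu\|M_1\|^2+\sum_{k=1}^N\|r_k\|^2,
\]
where $r_k=y_k-A_1(z_k(1))$. It is therefore enough to find counterexamples for $G_\delta$ for one value of $\delta>0$. Define
\[
p_k(t)=D(\phi_1\circ\phi_t^{-1})(z_k(t))^TM_1^Tr_k,\qquad g_t=\sum_{k=1}^NK_{z_k(t)}p_k(t),\qquad w_t=g_t-P_tg_t .
\]
The field $w_t$ vanishes at the control points.

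\begin{lemma}\label{lem:var}
Let $(A_0,v,A_1)$ be an admissible minimizer of $G_\delta$ with distinct control points. Let $\dot A:\R^{d_0}\to\R^d$ be affine with linear part $\dot M$, and let $\xi_k(t)=D\phi_t(z_k(0))\dot A(x_k)$. Then
\begin{equation}\label{eq:var}
\mu\langle M_0,\dot M\rangle-\sum_{k=1}^Nr_k\cdot M_1\xi_k(1)=\int_0^1\sum_{l=1}^{N_S}a_l(t)\cdot Dw_t(z_l(t))\xi_l(t)\,dt .
\end{equation}
\end{lemma}

Assume now that $d,d_0\ge d_Y$. A \emph{reference dataset} has predictors $(u_k,\eta_k)\in\R^{d_Y}\times\R^{d_0-d_Y}$ and responses $u_k+\rho_k$, where
\begin{equation}\label{eq:ref}
\sum_k\rho_k=0,\qquad\sum_k\rho_ku_k^T=\mu\,\mathrm I_{d_Y},\qquad\sum_k\rho_k\eta_k^T=0 .
\end{equation}
Let $A_0^*(u,\eta)=u\in\R^d$, and let $A_1^*$ be the orthogonal projection onto $\R^{d_Y}$. Set
\[
g_*=\sum_kK_{u_k}\rho_k,\qquad J(v)=\int_0^1\big(\|v(t)\|_V^2-2\langle g_*,v(t)\rangle_V\big)dt .
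\]

Consider a sequence $\delta\to0$ and, for each $\delta$, a dataset within distance $\delta^2$ of the reference dataset. We usually omit the dependence on $\delta$. A field $v_*\in V$ is \emph{reachable} if there are affine maps $\tilde A_0=A_0^*+O(\delta)$ such that the spaces $W_t$ generated by $\tilde A_0$ and the flow of the stationary field $\delta v_*$ satisfy $\sup_t\operatorname{dist}_V(v_*,W_t)\to0$.

\begin{lemma}\label{lem:lim}
Suppose that each $G_\delta$ has an admissible minimizer $(A_0,\delta\hat v,A_1)$. After rigid motions and passage to a subsequence, the following hold.
\begin{enumerate}[label=(\alph*)]
\item We have $b_0=0$, $A_0\to A_0^*$ and $A_1\to A_1^*$, and $\hat v$ is bounded in $\mathcal H$. Uniformly in $t$, $z_k(t)\to u_k$, and $g_t\to g_*$ in $V$ and in $C^4$.
\item For every reachable $v_*$, $\limsup J(\hat v)\le J(v_*)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:nec}.

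\section{Stencils}\label{sec:stencil}

Let $\Pi_j$ be the space of polynomials of degree at most $j$ on $\R^{16}$, so that $\dim\Pi_2=153$ and $\dim\Pi_3=969$. A configuration $Z=(Z_1,\dots,Z_n)$ in $\R^{16}$ is \emph{regular} if evaluation at $Z$ is injective on $\Pi_2$ and maps $\Pi_3$ onto $\R^n$. This is an open condition, and it implies that the points are distinct.

A \emph{stencil} on $Z$ is a vector $c\in\R^n$ such that $\sum_lc_lQ(Z_l)=0$ for all $Q\in\Pi_2$. Its \emph{symbol} is the symmetric tensor $T=\sum_lc_lZ_l^{\otimes3}$. By Taylor's formula,
\[
\eps^{-3}\sum_lc_l\theta(\eps Z_l)\to\tfrac16\langle T,D^3\theta(0)\rangle\qquad(\eps\to0,\ \theta\in C^3).
\]
For regular $Z$, a stencil is determined by its symbol, and the symbols form a space $L(Z)$ of dimension $q=n-153$. This is the cubic part of the least space of \citet{dBR}. It is unchanged by translations and dilations of $Z$. We therefore work on the set $\mathcal X$ of regular configurations with $\sum_lZ_l=0$ and $\sum_l\|Z_l\|^2=1$.

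\begin{proposition}\label{prop:stencil}
For some $n\le969$, there is a space $L_*$ of symmetric tensors, with basis $T_1,\dots,T_q$, that has the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item The set $\mathcal Z=\{Z\in\mathcal X:L(Z)=L_*\}$ is finite and nonempty.
\item Every sequence in $\mathcal X$ whose image under $L$ converges to $L_*$ has a subsequence converging to an element of $\mathcal Z$.
\item For $Z\in\mathcal Z$, let $c^i$ be the stencil with symbol $T_i$, and let $\mathbf c_l=(c_l^1,\dots,c_l^q)$. Then
\[
\mathcal E(Z):=\sum_{l,l'=1}^n\mathbf c_l\cdot\mathbf c_{l'}\,\|Z_l-Z_{l'}\|^7>0 .
\]
\end{enumerate}
\end{proposition}

This is proved in Appendix \ref{app:stencil} and supplies the integer $n$ of Theorem \ref{thm:open}. By \eqref{eq:split}, $\gamma\eps\mathcal E(Z)$ is the leading contribution of the nonsmooth part of $K$ to the energy of a cluster $\eps Z$. The sign in (S3) is not automatic. For the usual third difference $(-1,3,-3,1)$ on four equally spaced points, the corresponding sum is negative.

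\section{Discussion}

The kinetic energy bounds the vector field but does not bound its coefficients. Adding any positive multiple of $\sum_l\int_0^1\|a_l\|^2dt$ to \eqref{eq:G} restores existence for all datasets, by the compactness argument of Appendix \ref{app:exist}.

Theorem \ref{thm:open} is qualitative. We have not optimized the dimensions, and we give no estimate of the size of the open set. All results concern the continuous-time objective and the data as they enter it, without standardization. They do not show that collisions occurred in the experiments of \citet{LY}. We do not know whether an open set of counterexamples exists for scalar responses or for the Gaussian kernel.

\section{Summary}

For the ADA sequence with the Mat\'ern kernel of order $7/2$ and zero padding, subset training is solvable for all data exactly when $N_S=1$, $N_S=N$ or $d_X=1$. For large subsets, samples and dimensions, it is unsolvable on an open set of data. In both counterexamples, the first affine module drives control points together so that they act as derivatives of the kernel, and the limit lies outside the model.

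\appendix
\numberwithin{equation}{section}

\section{Existence of Solutions}\label{app:exist}

\noindent{\bf Projection.}
Let $(A_0,v,A_1)$ be any triple, and define $P_t$ from its own states. The fields $P_tv(t)$ and $v(t)$ agree at the control points. By uniqueness for the ODE, they generate the same control trajectories. Replacing $v(t)$ by $P_tv(t)$ thus gives an admissible triple and does not increase $\|v\|_{\mathcal H}$. We call it the \emph{projected triple}.

\step{Compactness.}
Take a sequence of triples on which $G$ is bounded, and translate each so that $b_0=0$. Then $M_0$, $M_1$, $v$ and the states are bounded, and the loss bounds $b_1$. Along a subsequence, the affine maps converge, $v$ converges weakly, and the states converge at each time. The value of $G$ at the limit is at most the lower limit of its values.

Suppose also that the triples are admissible, with controls bounded in $L^2$. We may assume that the controls converge weakly. For each $f\in\mathcal H$, dominated convergence lets us pass to the limit in
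\[
\langle v,f\rangle_{\mathcal H}=\int_0^1\sum_la_l(t)\cdot f(t)(z_l(t))\,dt .
\]
The limit is therefore admissible.

\step{Proof of Proposition \ref{prop:blow}.}
A minimizing subsequence with bounded controls would give a minimizer, which proves the first assertion. Suppose that the minimum distance in the second assertion is bounded below along a subsequence. By Gronwall's lemma, the same holds at all times. Keep one control point for each distinct predictor in the subset. These points stay in a compact set of configurations of distinct points, on which the kernel matrix is uniformly positive definite. The fields then have controls bounded in $L^2$, contradicting the first assertion.

\step{Existence in Theorem \ref{thm:all}.}
If $N_S=1$, then $\|v(t)\|_V=\|a_1(t)\|$, so a minimizing sequence has bounded controls. If $N_S=N$, compactness gives a minimizer over all triples, as in \citet{LY}. Its projected triple has the same states and is an admissible minimizer.

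If $d_X=1$, take a convergent minimizing sequence. If the limit of $A_0$ is injective on the predictor line, Proposition \ref{prop:blow} shows that a minimizer exists. Otherwise the limit predicts the same value at every $x_k$. The admissible triple with $M_0=0$, $M_1=0$, $v=0$ and $b_1$ equal to this value is then a minimizer.

\section{Necessary Conditions for Optimality}\label{app:nec}

\noindent{\bf Proof of Lemma \ref{lem:var}.}
Project the triple $(A_0+\tau\dot A,v,A_1)$. Its control trajectories are $z_l^\tau(t)=\phi_t((A_0+\tau\dot A)(x_l))$, with derivatives $\xi_l(t)$ at $\tau=0$, and its field is $v^\tau(t)=P_t^\tau v(t)$. Since $v^0=v$ and $\|v^\tau\|_{\mathcal H}\le\|v\|_{\mathcal H}$, the value of $F$ on this family is minimal at $\tau=0$.

The control points are distinct, so $P_t^\tau$ is $C^1$ in $\tau$, uniformly in $t$. Put $f^\tau=\sum_lK_{z_l^\tau(t)}a_l(t)$. Differentiating $P_t^\tau f^\tau=f^\tau$ at $\tau=0$ gives $\dot v(t)=(\mathrm{id}-P_t)\dot f$. Hence
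\[
\langle g_t,\dot v(t)\rangle_V=\langle w_t,\dot f\rangle_V=\sum_la_l(t)\cdot Dw_t(z_l(t))\xi_l(t).
\]
The derivative of the $k$th final state is
\[
\xi_k(1)+\int_0^1D(\phi_1\circ\phi_t^{-1})(z_k(t))\,\dot v(t)(z_k(t))\,dt .
\]
It follows that
\[
0=\tfrac12\dot F=\mu\langle M_0,\dot M\rangle-\sum_kr_k\cdot M_1\xi_k(1)-\int_0^1\langle g_t,\dot v(t)\rangle_V\,dt ,
\]
which is \eqref{eq:var}.

\step{Proof of Lemma \ref{lem:lim}.}
Let $F_0(A_0,A_1)$ be the value of $F$ for the reference dataset and $v=0$. Write $M_0=[M_0'\ M_0'']$ according to the splitting $(u,\eta)$. Expanding the squares and using \eqref{eq:ref} gives
\[
F_0=F_*+\sum_k\|u_k-A_1A_0(u_k,\eta_k)\|^2+\mu\|M_0'-M_1^T\|^2+\mu\|M_0''\|^2,
\]
where $F_*=\sum_k\|\rho_k\|^2+2\mu d_Y$. By \eqref{eq:ref}, the $u_k$ affinely span $\R^{d_Y}$. Thus $F_0\geq F_*$, and when $b_0=0$, equality means that $M_0''=0$, $M_0'=M_1^T$, $M_1M_1^T=\mathrm I_{d_Y}$ and $b_1=0$. Such a pair is $(A_0^*,A_1^*)$ up to an orthogonal transformation.

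Translate the minimizers so that $b_0=0$. Comparison with $(A_0^*,0,A_1^*)$ gives $G_\delta\le\delta F_*+C\delta^3$. As in Appendix \ref{app:exist}, the affine maps and $v=\delta\hat v$ are bounded. Therefore $|F-F_0|\le C(\|v\|_{\mathcal H}+\delta^2)$, and
\[
\|v\|_{\mathcal H}^2+\delta(F_0-F_*)\le C\delta\big(\|v\|_{\mathcal H}+\delta^2\big).
\]
This yields $\|v\|_{\mathcal H}\le C\delta$ and $F_0\to F_*$. After extraction and an orthogonal transformation, $A_i\to A_i^*$. By \eqref{eq:flow}, $z_k(t)\to u_k$ and $p_k(t)\to\rho_k$ uniformly, which proves (a).

For any sequence of triples $(A_0,\delta\hat v,A_1)$ with $A_i\to A_i^*$ and $\hat v$ bounded, we have $\phi_1(x)=x+\delta\int_0^1\hat v(t)(x)\,dt+O(\delta^2)$. Consequently,
\[
G_\delta/\delta=F_0(A_0,A_1)+\delta J(\hat v)+o(\delta).
\]
For the minimizers, this is at least $F_*+\delta J(\hat v)+o(\delta)$. For the projection of $(\tilde A_0,\delta v_*,A_1^*)$, it equals $F_*+\delta J(v_*)+o(\delta)$, because $F_0(\tilde A_0,A_1^*)=F_*+O(\delta^2)$. This proves (b).

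\section{Nonexistence: Two Control Points}\label{app:two}

Let $2\le N_S<N$ and $d_X\ge2$. It is enough to treat $d_0=2$ and $d_Y=1$. Indeed, if the data are padded with zeros, the extra columns of $M_0$ and rows of $A_1$ can be set to zero without increasing $G$.

\step{The dataset.}
Set $u_1=u_2=0$, and choose distinct nonzero numbers $u_3,\dots,u_{N-1}$. Let $P$ be the projection onto $W=\{\sum_{l\le N_S}K_{u_l}a_l\}$. Let $\chi\in V$ represent the form $f\mapsto\partial_1f^1(0)$, where $f^1$ is the first component of $f$, and put $\tilde\chi=\chi-P\chi$. This field is nonzero, and
\[
\tilde\chi(0)=0,\qquad\partial_1\tilde\chi^1(0)=\|\tilde\chi\|_V^2>0 .
\]
We can thus choose a small $u_N$, different from the other $u_k$, with $\tilde\chi^1(u_N)\ne0$. Take
\[
\eta_1=1,\quad\eta_2=-1,\qquad\rho_N=\mu/u_N,\quad\rho_1=\rho_2=-\rho_N/2,
\]
and let all other $\eta_k$ and $\rho_k$ vanish. This is a reference dataset with distinct predictors and $y_1=y_2$. Suppose that, for this dataset, $G_\delta$ has a minimizer along a sequence $\delta\to0$, and apply Lemma \ref{lem:lim}.

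\step{The first two control points do not coincide.}
Let $v_*$ be the projection of $g_*$ onto $W+\R\chi$. Since $\langle g_*,\tilde\chi\rangle_V=\rho_N\tilde\chi^1(u_N)\ne0$, we have
\[
J(v_*)=-\|v_*\|_V^2<-\|Pg_*\|_V^2 .
\]
The field $v_*$ is reachable. For $\tilde A_0(u,\eta)=(u+\delta\eta)\mathbf e_1$, the states satisfy $z_l(t)\to u_l$ and $(z_1(t)-z_2(t))/(2\delta)\to\mathbf e_1$, so $(K_{z_1(t)}-K_{z_2(t)})\mathbf e_1/(2\delta)\to\chi$, uniformly in $t$.

If the minimizers had $z_1(0)=z_2(0)$ along a subsequence, we would have $P_t\to P$ uniformly and
\[
J(\hat v)\ge-\int_0^1\|P_tg_*\|_V^2\,dt\to-\|Pg_*\|_V^2,
\]
contradicting Lemma \ref{lem:lim}(b). For small $\delta$, the control points are therefore distinct, and $\eps=\|M_0\mathbf e_2\|$ is positive and tends to zero.

\step{They cannot stay apart.}
Apply Lemma \ref{lem:var} with $\dot A(u,\eta)=\eta M_0\mathbf e_2$. Then $\langle M_0,\dot M\rangle=\eps^2$, and $\xi_k=0$ for $k\ge3$. With $\psi_t(\tau)=\phi_t(\tau M_0\mathbf e_2/\eps)$, we have
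\[
z_1=\psi_t(\eps),\quad z_2=\psi_t(-\eps),\qquad\xi_1=\eps\psi_t'(\eps),\quad\xi_2=-\eps\psi_t'(-\eps).
\]
The function $\ell(\tau)=(y_1-A_1\psi_1(\tau))^2$ satisfies $\ell''\ge-C\delta$ on $[-1,1]$, because $\psi_1''=O(\delta)$. The left-hand side of \eqref{eq:var} is thus
\[
\mu\eps^2+\tfrac\eps2\big(\ell'(\eps)-\ell'(-\eps)\big)\ge(\mu-C\delta)\eps^2 .
\]

The function $\omega=w_t\circ\psi_t$ is bounded in $C^3$ and vanishes at $\pm\eps$. Hence $\omega'(\eps)-\omega'(-\eps)=O(\eps)$ and, by the trapezoidal rule, $\omega'(\eps)+\omega'(-\eps)=O(\eps^2)$. Pairing $v(t)$ with affine fields cut off near $0$ gives
\[
\|a_1+a_2\|+\eps\|a_1-a_2\|\le C\|v(t)\|_V .
\]
The integrand on the right-hand side of \eqref{eq:var} equals
\[
\tfrac\eps2(a_1+a_2)\cdot\big(\omega'(\eps)-\omega'(-\eps)\big)+\tfrac\eps2(a_1-a_2)\cdot\big(\omega'(\eps)+\omega'(-\eps)\big),
\]
which is $O(\eps^2\|v(t)\|_V)$. We obtain $\mu\eps^2\le C\delta\eps^2$, which is false for small $\delta$. This completes the proof of Theorem \ref{thm:all}.

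\section{Rigidity of Stencils}\label{app:stencil}

We prove Proposition \ref{prop:stencil}. The main step is to find a regular configuration at which the kernel of the differential of $L$ consists only of translations and dilations. Our choice was suggested by the graded rings attached to permutation matrices in \citet{Rh}.

\step{A configuration of matrices.}
Identify $\R^{16}$ with the affine space $\mathcal A$ of real $5\times5$ matrices whose row and column sums all equal $2$. Let $\mathcal B\subset\mathcal A$ consist of the matrices with nonnegative integer entries. The permutation matrices affinely span the matrices with row and column sums $1$. Choose $17$ affinely independent ones, $S_0,\dots,S_{16}$. The points $S_i+S_j\in\mathcal B$ are the vertices and edge midpoints of a simplex in $\mathcal A$, so no nonzero element of $\Pi_2$ vanishes on $\mathcal B$.

Let $Z=(Z_1,\dots,Z_n)$ be a maximal subset of $\mathcal B$ whose evaluations are independent on $\Pi_3$. Then $n\le969$, and every element of $\Pi_3$ that vanishes on $Z$ vanishes on $\mathcal B$. In particular, $Z$ is regular.

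A \emph{rectangle} is a matrix $E=(\mathbf e_i-\mathbf e_{i'})(\mathbf e_j-\mathbf e_{j'})^T$ with $i\ne i'$ and $j\ne j'$. Write $\Delta_Ef=f(\cdot+E)-f$. If the rectangles $E$ and $E'$ share no row and no column, then
\begin{equation}\label{eq:diff}
\Delta_E\Delta_{E'}f=0\quad\text{for every $f\in\Pi_3$ vanishing on $Z$.}
\end{equation}
To see this, take a permutation matrix $S$ with ones at the four negative entries of $E$ and $E'$. Then $S+E$, $S+E'$ and $S+E+E'$ are permutation matrices too. The affine function $\Delta_E\Delta_{E'}f$ thus vanishes at each $S+S_i$, and these points affinely span $\mathcal A$.

\step{The differential of $L$.}
Let $U=(U_1,\dots,U_n)$ belong to the kernel of the differential of $L$ at $Z$. We first show that, for each $f\in\Pi_3$ vanishing on $Z$, there is a unique $Q_f\in\Pi_2$ such that
\begin{equation}\label{eq:Qf}
Df(Z_l)U_l=Q_f(Z_l),\qquad l=1,\dots,n .
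\end{equation}
The annihilator of $L(Z)$ consists of the homogeneous cubics that agree on $Z$ with an element of $\Pi_2$. By regularity, $f$ extends to a smooth family $f_\tau\in\Pi_3$ vanishing on $Z+\tau U$. The cubic part of $f_\tau$ annihilates $L(Z+\tau U)$, which is stationary at $\tau=0$. So the cubic part of $\dot f$ annihilates $L(Z)$. Since $Df(Z_l)U_l=-\dot f(Z_l)$, this proves \eqref{eq:Qf}. Uniqueness follows from regularity.

Let $x=X_{11}$ denote the first entry of $X\in\mathcal A$. Fix a rectangle $E'$ that avoids row $1$. Choose $i\neq1$ outside its rows, and distinct $j,j'\ne1$ outside its columns. Put $E=(\mathbf e_1-\mathbf e_i)(\mathbf e_j-\mathbf e_{j'})^T$ and $y=X_{1j}$. Since $x+y\le2$ on $\mathcal B$, the cubics
\[
f_0=x(x-1)(x-2),\qquad f_1=x(x-1)y,\qquad f_2=xy(y-1)
\]
vanish there. They satisfy $yf_0=(x-2)f_1$ and $(y-1)f_1=(x-1)f_2$. Differentiating these identities at $Z_l$ in the direction $U_l$ shows that
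\[
yQ_{f_0}-(x-2)Q_{f_1}\qquad\text{and}\qquad(y-1)Q_{f_1}-(x-1)Q_{f_2}
\]
vanish on $Z$. Let $R_m=\Delta_{E'}Q_{f_m}$, which is affine. Translation by $E'$ fixes $x$ and $y$. By \eqref{eq:diff}, the polynomials
\[
yR_0-(x-2)R_1\qquad\text{and}\qquad(y-1)R_1-(x-1)R_2
\]
are periodic, hence constant, on lines parallel to $E$. On such a line, $x$ is constant and $y$ takes every real value.

On the hyperplane $x=1$, the second polynomial is $(y-1)R_1$. It vanishes at one point of each line, so $R_1=0$ on this hyperplane. The first polynomial then equals $yR_0$ on both hyperplanes $x=1$ and $x=2$, and the same argument gives $R_0=0$ on both. Since $R_0$ is affine, it is zero.

Thus $Q_{f_0}$ is constant along every rectangle that avoids row $1$. Exchanging rows and columns, it is also constant along every rectangle that avoids column $1$. These include $(\mathbf e_i-\mathbf e_5)(\mathbf e_j-\mathbf e_5)^T$ for $i,j\le4$ with $(i,j)\ne(1,1)$, which span all directions in $\mathcal A$ that fix $x$. Hence $Q_{f_0}$ is a polynomial in $x$ alone.

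Since $f_0$ has simple roots, \eqref{eq:Qf} shows that $(U_l)_{11}$ depends only on $(Z_l)_{11}\in\{0,1,2\}$. The same reasoning applies to every entry. There are therefore univariate polynomials $\pi_{ij}$ of degree at most two with $(U_l)_{ij}=\pi_{ij}((Z_l)_{ij})$. The row sums of $U_l$ are zero, so $\sum_j\pi_{ij}(X_{ij})$ vanishes on $Z$, and hence on $\mathcal A$. Differentiating along a rectangle gives $\pi_{ij}'(X_{ij})=\pi_{ij'}'(X_{ij'})$. Two entries vary independently on $\mathcal A$, so the $\pi_{ij}'$ are constant and equal along rows. They are likewise equal along columns. We conclude that $U_l=\alpha Z_l+\beta$ for a scalar $\alpha$ and a matrix $\beta$ independent of $l$.

\step{A finite fiber.}
It follows that $L:\mathcal X\to\mathrm{Gr}(q,816)$ is an immersion at the normalization of $Z$. Its image has dimension $m=\dim\mathcal X=16n-17$. Since $n\ge153$, we have $m>815$, which forces $q\ge2$.

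Represent subspaces by their orthogonal projections, so that the graph $\Gamma$ of $L$ is a bounded semialgebraic set of dimension $m$. We use three facts from \citet[Sections 2.8 and 9.3]{BCR}. The frontier $\overline\Gamma\setminus\Gamma$ has dimension less than $m$. Semialgebraic maps do not increase dimension. The values over which a continuous semialgebraic map on an $m$-dimensional set has an infinite fiber form a set of dimension less than $m$.

We can thus choose $L_0\in L(\mathcal X)$ with a finite fiber and outside the projection of $\overline\Gamma\setminus\Gamma$. (This projection is the analogue of the nonproperness set of \citet{Je}.) The space $L_0$ satisfies (S1) and (S2). For every invertible matrix $B$, we have $L(BZ)=B^{\otimes3}L(Z)$, and $B$ induces a homeomorphism of $\mathcal X$ after normalization. So $B^{\otimes3}L_0$ also satisfies (S1) and (S2).

\step{The sign.}
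Choose a unit vector $\omega$ such that, for each of the finitely many $Z$ over $L_0$, the numbers $\tau_l=\omega\cdot Z_l$ are distinct. Since $q\ge2$, there is a nonzero $T\in L_0$ with $\langle T,\omega^{\otimes3}\rangle=0$. Let $c$ be the stencil on such a $Z$ with symbol $T$. The measure on $\R$ with masses $c_l$ at the points $\tau_l$ is nonzero and annihilates polynomials of degree at most three. It is therefore the fourth derivative of a nonzero compactly supported spline $\theta$. The eighth derivative of $|\tau|^7$ is $2\cdot7!$ times the Dirac mass at $0$, so
\[
\sum_{l,l'}c_lc_{l'}|\tau_l-\tau_{l'}|^7=2\cdot7!\int_\R\theta^2>0 .
\]
Take an invertible $B$ close to $\omega\omega^T$. By continuity, $\sum c_lc_{l'}\|BZ_l-BZ_{l'}\|^7>0$ for each $Z$ over $L_0$, and normalizing $BZ$ does not affect the sign. Set $L_*=B^{\otimes3}L_0$ and $T_1=B^{\otimes3}T$. Completing $T_1$ to a basis of $L_*$ with sufficiently small tensors $T_2,\dots,T_q$ gives (S3).

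\section{Nonexistence: An Open Set}\label{app:open}

We prove Theorem \ref{thm:open}, with $n$ and $T_1,\dots,T_q$ given by Proposition \ref{prop:stencil}. Recall that $\R^{16}\subset\R^n\subset\R^{d_Y}\subset\R^d$. For a scalar function $\theta$ on $\R^d$, define $\Lambda(\theta)\in\R^n$ from the restriction of $\theta$ to $\R^{16}$. Its first $q$ components are $\frac16\langle T_i,D^3\theta(0)\rangle$, and the remaining $153$ are the derivatives $\partial^\nu\theta(0)$ with $|\nu|\le2$. Put
\[
v_*(x)=\Lambda\big(K(x-\cdot)\big),\qquad v_{\rm e}(x)=\Lambda\big(K^{\rm e}(x-\cdot)\big).
\]
Then $v_*\in V$ and $\langle v_*,\theta a\rangle_V=a\cdot\Lambda(\theta)$. By \eqref{eq:split}, $v_*$ and $v_{\rm e}$ have the same derivatives at $0$ up to order three.

\step{The dataset.}
For $l\le n$, let $u_l=0$, and let the $\eta_l$ be the vertices of a simplex in $\R^{n-1}$ with centroid $0$. For $k>n$, let $\eta_k=0$. The dummy coordinates vanish because $d_X\ge d_Y+n-1$. Choose distinct nonzero $u_{n+1},\dots,u_{N_S}$, and set $\rho_l=0$ for all $l\le N_S$. We claim that the remaining $u_k$ and $\rho_k$ can be chosen so that \eqref{eq:ref} holds and
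\begin{equation}\label{eq:jet}
\partial^\nu g_*(0)=\partial^\nu v_{\rm e}(0)\quad(|\nu|\le4),\qquad g_*(u_l)=v_*(u_l)\quad(n<l\le N_S),
\end{equation}
where $\nu$ ranges over multi-indices in $d$ variables.

The last condition in \eqref{eq:ref} is automatic. The others prescribe $\sum_{k>N_S}\rho_k\theta(u_k)$ when $\theta(u)$ is one of
\[
1,\qquad u^1,\dots,u^{d_Y},\qquad K(u_l-u),\qquad(\partial^\nu K)(-u).
\]
There are at most $N-N_S$ such functions on $\Omega=\R^{d_Y}\setminus\{u_1,\dots,u_{N_S}\}$. Point evaluations span the dual of their linear span. It is thus enough to check that the prescribed values satisfy every linear relation among the functions. Such a relation reads
\[
\ell(u)+\sum_{n<l\leq N_S}\alpha_lK(u_l-u)+(\mathcal DK)(-u)=0\qquad(u\in\Omega),
\]
with $\ell$ affine and $\mathcal D$ a constant-coefficient operator of order at most four. Decay at infinity gives $\ell=0$. Only the $l$th term of the sum fails to be smooth at $u_l$, so $\alpha_l=0$.

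By \eqref{eq:split}, $\|x\|\mathcal DK(x)$ is the sum of $\|x\|\mathcal DK^{\rm e}(x)$ and an entire function. So $\|x\|\mathcal DK^{\rm e}(x)$ is analytic on each line through $0$ in $\R^{d_Y}$, which forces $\mathcal DK^{\rm e}=0$ on $\R^{d_Y}$. Since $\Lambda$ only involves restrictions to $\R^{16}$, we get $\mathcal Dv_{\rm e}(0)=0$. This is the required compatibility, and the claim follows.

\medskip
We will show that, for some $\delta>0$, no dataset within distance $\delta^2$ of this reference dataset has a minimizer for $G_\delta$. By Section \ref{sec:small}, this proves the theorem. Suppose the contrary, and take a sequence of minimizers as in Lemma \ref{lem:lim}. Write $\hat a_l=a_l/\delta$.

Let $\beta_1,\dots,\beta_n$ be the affine functions on $\R^{d_0}$ that depend only on the $n-1$ coordinates carrying the simplex and satisfy $\beta_l(x_{l'})=1$ if $l=l'$ and $0$ otherwise, for $l'\le n$. Their coefficients are bounded, and
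\begin{equation}\label{eq:bary}
\beta_l(x_k)=1/n+O(\delta^2)\qquad(k>n).
\end{equation}

\step{Step 1: convergence of the fields.}
We first show that $v_*$ is reachable. Fix $Z\in\mathcal Z$ and set
\[
\tilde A_0(x)=A_0^*(x)+\sum_{l\le n}\beta_l(x)\big(\delta Z_l-A_0^*(x_l)\big).
\]
Then $\tilde A_0=A_0^*+O(\delta)$, and $\tilde A_0(x_l)=\delta Z_l$ for $l\le n$. By regularity, for $|\nu|\le2$ there are weights $c^\nu$ with $\sum_lc_l^\nu Q(Z_l)=\partial^\nu Q(0)$ on $\Pi_2$. Let $\alpha_l\in\R^n$ have components $\delta^{-3}c_l^i$ and $\delta^{-|\nu|}c_l^\nu$. Taylor's formula gives
\[
\Big\|\sum_l\alpha_l\theta(\delta Z_l)\Big\|\le C\|\theta\|_{C^3},\qquad
\Big\|\sum_l\alpha_l\theta(\delta Z_l)-\Lambda(\theta)\Big\|\le C\delta^{1/2}\|\theta\|_{C^{3,1/2}} .
\]
The flow $\tilde\phi_t$ of $\delta v_*$ satisfies $\|\theta\circ\tilde\phi_t-\theta\|_{C^3}\le C\delta^{1/2}\|\theta\|_{C^{3,1/2}}$, by \eqref{eq:flow}. With (K1), it follows that $\sum_lK_{\tilde\phi_t(\delta Z_l)}\alpha_l\to v_*$ in $V$, uniformly in $t$.

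Next, along the minimizers,
\begin{equation}\label{eq:perp}
\sup_t\|P_t(g_*-v_*)\|_V\to0 .
\end{equation}
To prove this, take any sequence of times and of unit vectors $f\in W_t$. Write $f=f'+f''$, where $f'$ collects the terms with $l\le n$. Pairing $f$ with bump fields at the points $u_l$ shows that the coefficients of $f''$ are bounded. Hence $\langle f'',g_*-v_*\rangle_V\to0$ by \eqref{eq:jet}. The sequence $f'$ is bounded, and each of its weak limits represents a form supported at $0$. By (K1) and \eqref{eq:jet}, that form vanishes on $g_*-v_*$. This proves \eqref{eq:perp}.

Since $\hat v(t)\in W_t$, we get $J(\hat v)=\|\hat v-v_*\|_{\mathcal H}^2-\|v_*\|_V^2+o(1)$. Also $J(v_*)=-\|v_*\|_V^2$, by \eqref{eq:jet}. Lemma \ref{lem:lim}(b) now gives $\hat v\to v_*$ in $\mathcal H$. After extraction, for almost every $t$,
\begin{equation}\label{eq:ae}
\hat v(t)\to v_*\qquad\text{and}\qquad P_tg_t\to v_*\qquad\text{in }V .
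\end{equation}
The second limit follows from the first, \eqref{eq:perp} and Lemma \ref{lem:lim}(a).

\step{Step 2: the shape of the cluster.}
Fix a time $t_0$ at which \eqref{eq:ae} holds. Using a cutoff near $0$, we have
\[
\Lambda^\delta(\theta):=\sum_{l\le n}\hat a_l(t_0)\theta(z_l(t_0))\to\Lambda(\theta)
\]
for every smooth $\theta$. Let $z_l'$ be the projection of $z_l(t_0)$ onto $\R^{16}$, and view $\Pi_3$ as a space of functions of the first $16$ coordinates.

The $n$ components of $\Lambda$ are independent on $\Pi_3$, and the last $153$ form a basis of the dual of $\Pi_2$. For small $\delta$, the same holds for the first $n$ components of $\Lambda^\delta$. Hence the matrix $(\hat a_l^i(t_0))_{i,l\le n}$ is invertible and $z'=(z_1',\dots,z_n')$ is regular. In particular, all the control points are distinct.

For $i\le q$, we can subtract from $\Lambda_i^\delta$ a combination of $\Lambda_{q+1}^\delta,\dots,\Lambda_n^\delta$, with coefficients $o(1)$, so that it annihilates $\Pi_2$. This gives a stencil on $z'$ whose symbol tends to $T_i$. Therefore $L(z')\to L_*$. By (S2), after extraction,
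\[
z_l'=\bar z+\eps Z_l^\delta,\qquad Z^\delta\in\mathcal X,\quad Z^\delta\to Z\in\mathcal Z,\quad\bar z\to0,\quad0<\eps\to0 .
\]
From now on, $Z$ denotes this limit and the $\mathbf c_l$ are its weights in (S3).

Fix an $n$-dimensional subspace $\mathcal Q\subset\Pi_3$ on which $\Lambda$ is invertible. For each coordinate function $x^j$ with $j>16$, define $\kappa^j\in\mathcal Q$ by $\Lambda_i^\delta(\kappa^j)=\Lambda_i^\delta(x^j)$ for $i\le n$. Since $\Lambda(x^j)=0$, we have $\kappa^j\to0$. Since $(\hat a_l^i(t_0))$ is invertible, $z_l(t_0)=(z_l',\kappa(z_l'))$. For $\zeta$ in the closed unit ball of $\R^{16}$, put
\[
\psi_t(\zeta)=\phi_t\circ\phi_{t_0}^{-1}\big(\bar z+\zeta,\kappa(\bar z+\zeta)\big).
\]
By \eqref{eq:flow}, $\psi_t$ converges in $C^3$ to the inclusion of $\R^{16}$ in $\R^d$, uniformly in $t$. Consequently, uniformly in $t$,
\begin{equation}\label{eq:shape}
z_l(t)=\psi_t(\eps Z_l^\delta)=\psi_t(0)+\eps\big(Z_l+o(1)\big),\qquad l\le n .
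\end{equation}

\step{Step 3: bounds on admissible fields.}
Let $f=\sum_lK_{z_l(t)}\alpha_l\in W_t$. Pair $f$ with bump fields and with polynomial fields cut off near $0$. This shows that the $\alpha_l$ with $l>n$ are $O(\|f\|_V)$, and so are the moments
\[
m_\nu=\sum_{l\le n}\alpha_l\big(z_l(t)-\psi_t(0)\big)^\nu,\qquad|\nu|\le3 .
\]
By \eqref{eq:shape}, $\sum_{l\le n}\eps^3\alpha_l(Z_l+o(1))^\nu=\eps^{3-|\nu|}m_\nu$. The matrix $(Z_l^\nu)$ has rank $n$. We obtain the first of the following bounds, and Taylor's formula then gives the second:
\begin{equation}\label{eq:inv}
\eps^3\|\alpha_l\|\le C\|f\|_V\quad(l\le n),\qquad
\Big\|\sum_{l\le n}\alpha_l\theta(z_l(t))\Big\|\le C\|f\|_V\|\theta\|_{C^{2,1}} .
\end{equation}
If $f\to v_*$ in $V$, then $m_\nu\to\Lambda(x^\nu)$, and the same relations give
\begin{equation}\label{eq:coef}
\eps^3\alpha_l\to\mathbf c_l\quad(l\le n),\qquad\alpha_l\to0\quad(l>n).
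\end{equation}

Taking $\theta=(\partial^\nu K)(x-\cdot)$ with $|\nu|\le4$ in \eqref{eq:inv}, we find $\|f\|_{C^4}\le C\|f\|_V$ on $W_t$. Thus $w_t$ is bounded in $C^4$. By \eqref{eq:flow}, the convergence of $\psi_t$ to the inclusion also holds in $C^4$. Both statements are uniform in $t$.

\step{Step 4: the cost of dilating the cluster.}
We apply Lemma \ref{lem:var} with
\[
\dot A(x)=\sum_{l\le n}\beta_l(x)\,\eps D\psi_0(\eps Z_l^\delta)Z_l^\delta .
\]
Since $\psi_t=\phi_t\circ\psi_0$, we have $\xi_l(t)=\eps D\psi_t(\eps Z_l^\delta)Z_l^\delta$ for $l\le n$. Define
\[
I(t)=\frac1\eps\sum_{l\le n}\hat a_l(t)\cdot Dw_t(z_l(t))\xi_l(t).
\]
We claim that
\begin{equation}\label{eq:main}
\int_0^1I(t)\,dt\to-\frac\gamma2\,\mathcal E(Z).
\end{equation}

For $\|\zeta\|\le1$, put $\omega(\zeta)=\eps^{-4}w_t(\psi_t(\eps\zeta))$, and let $\mathcal N=\zeta\cdot\nabla-3$. As $\omega$ vanishes at each $Z_l^\delta$,
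\[
I(t)=\sum_{l\le n}\eps^3\hat a_l(t)\cdot\mathcal N\omega(Z_l^\delta).
\]
Write the Taylor expansion of $\omega$ at $0$ as $\omega=Q+H+R$. Here $Q$ has degree at most two, $H$ is a homogeneous cubic, and $R$ vanishes at $0$ with its first three derivatives. Since $D^4R(\zeta)=D^4(w_t\circ\psi_t)(\eps\zeta)$, the remainder $R$ is bounded in $C^4$. In any fixed norm on polynomials,
\[
\eps\|H\|\le C\|D^3(w_t\circ\psi_t)(0)\|\le C .
\]
The equations $\omega(Z_l^\delta)=0$ and the regularity of $Z$ give $\|Q\|\le C(1+\|H\|)$.

For $|\nu|\le2$, the number $(\eps Z_l^\delta)^\nu$ is the value at $z_l(t)$ of a polynomial with bounded coefficients composed with $\phi_{t_0}\circ\phi_t^{-1}$. This function is bounded in $C^3$ near $0$. By \eqref{eq:inv},
\[
\Big\|\sum_{l\le n}\eps^3\hat a_l(t)(Z_l^\delta)^\nu\Big\|\le C\eps\|\hat v(t)\|_V .
\]
Since $\mathcal NH=0$, we obtain
\begin{equation}\label{eq:I}
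I(t)=\sum_{l\le n}\eps^3\hat a_l(t)\cdot\mathcal NR(Z_l^\delta)+O\big((\eps+\eps\|H\|)\|\hat v(t)\|_V\big).
\end{equation}
In particular $|I(t)|\le C\|\hat v(t)\|_V$, so $I$ is bounded in $L^2([0,1])$. To prove \eqref{eq:main}, it is thus enough to find the limit of $I(t)$ at each time satisfying \eqref{eq:ae}.

At such a time, $w_t\to g_*-v_*$ in $V$, and hence in $C^3$. The limit vanishes at $0$ with its first three derivatives, so $\eps\|H\|\to0$. Write $P_tg_t=\sum_lK_{z_l(t)}\alpha_l$. These coefficients satisfy \eqref{eq:coef}. We compute $D^4w_t$ at $x=\psi_t(\eps\zeta)$, where $x-z_l(t)=\eps(\zeta-Z_l+o(1))$ for $l\le n$. All the following limits are uniform in $\zeta$.

The terms with $l>n$ tend to zero, and $D^4g_t(x)\to D^4g_*(0)$. Since $K^{\rm e}$ is smooth and $P_tg_t\to v_*$,
\[
\sum_{l\le n}\alpha_lD^4K^{\rm e}(x-z_l(t))\to D^4v_{\rm e}(0),
\]
which cancels $D^4g_*(0)$ by \eqref{eq:jet}. Finally, for bounded $u$,
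\[
D^4\big(\|\cdot\|^7K^{\rm o}\big)(\eps u)=\gamma\eps^3D^4\big(\|\cdot\|^7\big)(u)+O(\eps^5).
\]
Therefore $D^4w_t(x)\to-\gamma\sum_l\mathbf c_lD^4(\|\cdot\|^7)(\zeta-Z_l)$. By the chain rule and the end of Step 3,
\[
D^4R\to-\gamma D^4\Sigma,\qquad\text{where}\quad\Sigma(\zeta)=\sum_{l\le n}\mathbf c_l\|\zeta-Z_l\|^7,\quad\zeta\in\R^{16}.
\]
So $R$ converges in $C^4$ to $-\gamma\Sigma$ plus a polynomial of degree at most three. The operator $\mathcal N$ maps $\Pi_3$ into $\Pi_2$, which the stencils annihilate. Applying \eqref{eq:coef} to $\hat v(t)$ in \eqref{eq:I} gives
\[
I(t)\to-\gamma\sum_{l\le n}\mathbf c_l\cdot\mathcal N\Sigma(Z_l).
\]
Symmetrizing in $l$ and $l'$, we find
\begin{align*}
\sum_l\mathbf c_l\cdot\mathcal N\Sigma(Z_l)
&=7\sum_{l,l'}(\mathbf c_l\cdot\mathbf c_{l'})\,\|Z_l-Z_{l'}\|^5\,(Z_l-Z_{l'})\cdot Z_l-3\,\mathcal E(Z)\\
&=\big(\tfrac72-3\big)\mathcal E(Z).
\end{align*}
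This proves \eqref{eq:main}.

\step{Step 5: the contradiction.}
Call a quantity \emph{negligible} if it is $o(\eps^2+\delta\eps)$. Since $\sum_lZ_l^\delta=0$ and $D^2\psi_t\to0$, we have, uniformly in $t$,
\[
\sum_{l\le n}\xi_l(t)=\eps\sum_{l\le n}\big(D\psi_t(\eps Z_l^\delta)-D\psi_t(0)\big)Z_l^\delta=o(\eps^2).
\]
By \eqref{eq:bary}, $\xi_k(t)=o(\eps^2)+O(\delta^2\eps)$ for $k>n$. The residuals are bounded, and Step 3 gives $\|a_l(t)\|\le C\|v(t)\|_V$ for $l>n$. The indices greater than $n$ therefore make negligible contributions to both sides of \eqref{eq:var}. By \eqref{eq:main}, the right-hand side is $-\frac\gamma2\mathcal E(Z)\delta\eps$ up to a negligible term.

For $l\le n$, we have $y_l=O(\delta^2)$ and $M_1\xi_l(1)=\eps Z_l+o(\eps)$. By \eqref{eq:shape},
\[
-r_l=A_1(\psi_1(0))+\eps Z_l+o(\eps)+O(\delta^2).
\]
The first term does not depend on $l$, and $\sum_{l\le n}\xi_l(1)$ is negligible. Hence $-\sum_{l\le n}r_l\cdot M_1\xi_l(1)$ equals $\eps^2\sum_l\|Z_l\|^2=\eps^2$ up to a negligible term.

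The matrix $\dot M$ is $O(\eps)$ and vanishes outside the $n-1$ columns of the simplex. Both $M_0$ and $\dot M$ send $(0,\eta_l-\eta_1)$ to $\eps(Z_l-Z_1)+o(\eps)+O(\delta^2)$. They therefore differ on these columns by $o(\eps)+O(\delta^2)$, so $\langle M_0,\dot M\rangle$ equals $\|\dot M\|^2$ up to a negligible term.

Equation \eqref{eq:var} now reads
\[
\mu\|\dot M\|^2+\eps^2+\frac\gamma2\,\mathcal E(Z)\,\delta\eps=o(\eps^2+\delta\eps).
\]
This is impossible, because $\eps>0$, $\gamma>0$ and $\mathcal E(Z)>0$. The proof of Theorem \ref{thm:open} is complete.

\end{document}
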